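# Finite-sample validity of the Watson test on every sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-square critical values of the Watson test for a location on $\mathcal S^{p-1}$ have been justified by separate limit theorems for fixed, low and high concentration. We show that, at small enough levels, no limit theorem is needed. For every $p\ge3$, every sample size and every rotationally symmetric null distribution, the tail of the Watson statistic is at most the $\chi^2_{p-1}$ tail beyond an explicit threshold. This covers all levels up to $0.1\%$ on the ordinary sphere $\mathcal S^2$ and in all higher dimensions. It covers all levels up to $1\%$ for $p\ge6$ and up to $5\%$ for $p\ge12$. For all large $p$, we solve the problem exactly: a critical value is universally valid if and only if it is at least $p+1$. Smaller values fail in every dimension, already under highly concentrated Fisher–von Mises–Langevin distributions, and all values fail on the circle. The main tool is a flow on a product of spheres that yields differential inequalities for the density of an arbitrary weighted sum of random directions.

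*MSC:* Primary 62H11, 60E15; secondary 62F03, 62E17.

*Keywords:* Concentrated distributions, directional statistics, Gaussian tail comparison, self-normalized sums, Watson test.

## 1. Introduction

Measured directions, such as the remanent magnetizations of rock specimens, are points of the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$. They are commonly modelled by a density proportional to $f(\kappa\,\mathbf x'\boldsymbol\theta)$, with a location $\boldsymbol\theta$, a concentration $\kappa$ and an increasing angular function $f$. The choice $f=\exp$ gives the Fisher–von Mises–Langevin (FvML) family. To test $\boldsymbol\theta=\boldsymbol\theta_0$ from observations $\mathbf X_1,\dots,\mathbf X_n$ with average $\bar{\mathbf X}_n$, one usually compares

$$W_n=\frac{n(p-1)\,\bar{\mathbf X}_n'(\mathbf I_p-\boldsymbol\theta_0\boldsymbol\theta_0')\bar{\mathbf X}_n}{1-\frac1n\sum_{i=1}^n(\mathbf X_i'\boldsymbol\theta_0)^2}$$

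with the upper $\alpha$-quantile $\chi^2_{p-1,1-\alpha}$.

This calibration has been justified one regime at a time. The case of fixed $\kappa$ is in Watson (1983). Ley, Paindaveine and Verdebout (2015) let $p$ grow with $n$, and Paindaveine and Verdebout (2017) let $\kappa$ vanish. Our starting point is Paindaveine and Verdebout (2020), who let $\kappa$ diverge at any rate. For suitable angular functions, they show that the test keeps its asymptotic level and, under further conditions, is Le Cam optimal. Since the same critical value emerges each time, one may suspect that a single inequality lies behind these null results.

The published inequalities fall short of this. For sums of random signs, which correspond to $p=2$, the question goes back to Efron (1969) and Eaton (1970). Pinelis (1994) proved that the tail is at most $2e^3/9\approx4.46$ times the Gaussian tail. Bentkus and Dzindzalieta (2015) found the best factor, about $3.18$, and Pinelis (2012) obtained a factor tending to one in the far tail. For sums of random directions, which correspond to $p\ge3$, Nayar and Tkocz (2018) proved a conjecture of Oleszkiewicz with the factor $397$. Pinelis (2016) lowered it to $2e^3/9$, using the moment comparison of Baernstein and Culverhouse (2002). He, Tkocz and Wyczesany (2025) found the best factor for sums of uniform variables, and conjectured that the factor one is valid beyond a threshold.

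Three gaps therefore remain: (i) the limit theorems restrict $f$ and give no guarantee at a given $n$; (ii) the inequalities lose a factor, so they do not validate the test as it is used; (iii) it is not known which critical values, if any, are valid without exception. We close the first two gaps at small levels for every $p\ge3$, and the third for all large $p$.

Section 2 reduces the problem to weighted sums of random directions and states differential inequalities for their densities. Section 3 establishes finite-sample validity, Section 4 identifies the exact threshold, and Section 5 lists what remains open. All proofs are in the appendix.

## 2. Sums of random directions

Our null hypothesis $\mathcal H_0$ is that $\mathbf X_1,\dots,\mathbf X_n$ are independent and that the law of each is invariant under the orthogonal maps fixing $\boldsymbol\theta_0$. The observations need not have densities or a common law. In particular, each may have its own $\kappa$ and $f$. We set $W_n=0$ if its denominator vanishes. A critical value $c>0$ is called *safe* in dimension $p$ if

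$${\rm P}[W_n>c]\le{\rm P}[\chi^2_{p-1}>c]\quad\text{for every }n\text{ and every distribution in }\mathcal H_0 .$$

Throughout, we write

$$d=p-1,\qquad m=d-1,\qquad \nu=d/2,$$

and $\mathbf G$ is a standard normal $d$-vector independent of everything else.

Consider the tangent-normal decomposition $\mathbf X_i=u_i\boldsymbol\theta_0+v_i\mathbf S_i$, and identify the orthogonal complement of $\boldsymbol\theta_0$ with $\mathbb R^d$. Under $\mathcal H_0$, the $\mathbf S_i$ can be taken independent, uniform on $\mathcal S^{d-1}$, and independent of the $v_i$. With $a_i=v_i/(\sum_jv_j^2)^{1/2}$,

$$W_n=\|\mathbf Z\|^2,\qquad \mathbf Z=\sqrt d\sum_{i=1}^na_i\mathbf S_i .$$

By conditioning on the $v_i$, we see that $c$ is safe as soon as

$${\rm P}[\|\mathbf Z\|^2>c]\le{\rm P}[\|\mathbf G\|^2>c]\quad\text{for all }n\text{ and all }a_i>0\text{ with }\textstyle\sum_ia_i^2=1. \tag{2.1}$$

The two sides of (2.1) merge as the weights become small, so a proof cannot afford to lose any constant factor. Ours relies on information about densities that is uniform in the weights.

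For a spherically symmetric $d$-vector with a density, call *profile* the function $F$ such that half its squared norm has density $y^{\nu-1}F(y)$. The density of the vector at $\mathbf z$ is then $F(\|\mathbf z\|^2/2)$ times a constant depending only on $d$. For $d\ge2$, put

$$F_\circ(y)=\sqrt y\,e^{-my/d},\qquad y_1=\nu\Big(1+\frac2m\Big),\qquad y_2=\nu\Big(1+\frac{17}{4m}\Big).$$

**Theorem 2.1.** *Fix $d\ge2$. Let $a_1,\dots,a_n$ and $\sigma$ be positive, with $\sum_ia_i^2+\sigma^2\le1$. Let $F$ be the profile of $\sqrt d\sum_ia_i\mathbf S_i+\sigma\mathbf G$. Then (i) $F/F_\circ$ is non-increasing on $[y_1,\infty)$, and (ii) $-F'/F_\circ$ is non-increasing on $[y_2,\infty)$.*

The Gaussian term only serves to make $F$ smooth, and $\sigma$ may be arbitrarily small. No such result holds for $d=1$, where sums of signs have atoms arbitrarily far in the tail.

## 3. Hypothesis testing in finite samples

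With $\log_+=\max(\log,0)$, let $\bar c(3)=13.8$ and

$$\bar c(p)=p+\frac{29}4+\frac{17}{4(p-2)}+2\log_+\frac{p-1}{13}\qquad(p\ge4).$$

**Theorem 3.1.** *Fix $p\ge3$. Then (2.1) holds for every $c\ge\bar c(p)$. Hence every such $c$ is safe.*

In terms of nominal levels, this reads as follows.

**Corollary 3.1.** *Suppose that (i) $p\ge3$ and $\alpha\le0.001$, or (ii) $p\ge6$ and $\alpha\le0.01$, or (iii) $p\ge12$ and $\alpha\le0.05$. Then*

$$\sup_{n\ge1}\ \sup_{\mathcal H_0}\ {\rm P}\big[W_n>\chi^2_{p-1,1-\alpha}\big]=\alpha .$$

At these levels, the confidence zone obtained by inverting the test has coverage at least $1-\alpha$, whatever $n$, $\kappa$ and $f$ may be. The test has not been modified, so it keeps the optimality properties proved in Paindaveine and Verdebout (2017, 2020).

Inequality (2.1) has two further consequences. With equal weights, it shows that the Rayleigh test of uniformity on $\mathcal S^{d-1}$ is conservative at levels up to $0.1\%$, for every $n$ and every $d\ge2$.

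Next, take $d=3$. The first coordinate of $\mathbf Z/\sqrt3$ is then $\sum_ia_iU_i$, with independent $U_i$ uniform on $[-1,1]$, and

$${\rm P}\big[|\textstyle\sum_ia_iU_i|>t\big]={\rm E}\big(1-\sqrt3\,t/\|\mathbf Z\|\big)_+ .$$

The integrand is non-decreasing in $\|\mathbf Z\|$ and vanishes for $\|\mathbf Z\|^2\le3t^2$. This probability is therefore at most its Gaussian counterpart whenever $3t^2\ge\bar c(4)$, in particular for $t\ge2.12$. He, Tkocz and Wyczesany (2025) conjectured this inequality for $t>1.04288\ldots$

## 4. The exact threshold

Neither the restriction on $c$ nor the restriction on $p$ can be dropped.

**Proposition 4.1.** *(i) Fix $p\ge2$ and $c\in(0,p+1)$. Then ${\rm P}[W_n>c]>{\rm P}[\chi^2_{p-1}>c]$ for some $n$ and some FvML distribution with location $\boldsymbol\theta_0$. (ii) For $p=2$, no $c>0$ is safe.*

Both parts follow from classical expansions, and the distributions in (i) are highly concentrated. The value $p+1=d+2$ is the point where the first Edgeworth correction changes sign; see Jupp (2001) for the Rayleigh statistic. It also appears in Nayar and Tkocz (2018), where a single random direction is added to a Gaussian vector. In large dimensions, there is no other obstruction.

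**Theorem 4.1.** *There exists $p_0$ such that, for every $p\ge p_0$, a critical value $c>0$ is safe if and only if $c\ge p+1$.*

For $p\ge p_0$, the Watson test thus meets its level at all sample sizes and all null distributions exactly when $\alpha\le{\rm P}[\chi^2_{p-1}>p+1]$. This bound tends to $1/2$ as $p\to\infty$.

At $c=p+1$, the term of order $\sum_ia_i^4$ vanishes. The sign is then decided by competing terms of orders $\sum_ia_i^6$ and $(\sum_ia_i^4)^2$. The proof therefore needs an expansion whose error is small relative to $\sum_ia_i^6$, however small that sum is.

## 5. Wrap up

On every sphere other than the circle, chi-square $p$-values of the Watson test below $0.001$ are valid in finite samples, with no condition on the concentration or on the angular function. In large dimensions, the set of valid critical values is exactly $[p+1,\infty)$.

We have not settled the $5\%$ level for $3\le p\le11$, nor the $1\%$ level for $3\le p\le5$, although we expect both to be valid. Our proof gives no numerical value for $p_0$. Finally, the counterexample in Proposition 4.1(ii) is discrete, so it leaves open the case of monotone angular functions on the circle.

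## Appendix A: Proofs

Notation introduced within a proof is local to that proof.

### A.1. Proof of Theorem 2.1

As in Malliavin calculus, we write derivatives of a density as conditional expectations, by integrating by parts along a vector field. We choose the field so that the integrands have a sign at every point. It is a gradient field in which the speeds of the heavy summands are capped. The same truncation of weights underlies the tail estimates of Montgomery-Smith (1990).

Let $a_i>0$ with $\sum_ia_i^2\le1$. On $(\mathcal S^{d-1})^n$, put $\mathbf Y=\sum_ia_i\mathbf S_i$, $r=\|\mathbf Y\|$, $T=r^2$, $\boldsymbol\omega=\mathbf Y/r$, and

$$c_i=\mathbf S_i'\boldsymbol\omega,\qquad s_i=\sqrt{1-c_i^2},\qquad \mathbf P_i=\mathbf I_d-\mathbf S_i\mathbf S_i',\qquad \mathbf t_i=\mathbf P_i\boldsymbol\omega .$$

Fix $r_0\in(0,\sum_ia_i)$ different from the finitely many numbers $|\sum_i\pm a_i|$. Choose $\mu>0$ such that $\sum_ia_i\min(1,\mu a_i)=r_0$, and let

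$$b_i=\min(1,\mu a_i)/r_0,\qquad z_i=b_ir .$$

Since $\sum_ia_ib_i=1$, the bracket $\langle x\rangle=\sum_ia_ib_ix_i$ is an average. Let $V$ be the vector field with components $b_i\mathbf P_i\mathbf Y=z_i\mathbf t_i$. A dot denotes differentiation along $V$. Define

$$\rho=\langle s^2\rangle,\qquad \gamma=\sqrt{1-\rho},\qquad \mathbf w=\langle c\,\mathbf S\rangle-(1-\rho)\boldsymbol\omega,\qquad \lambda_i=z_ic_i,\qquad \Lambda=\sum_i\lambda_i .$$

By the choice of $r_0$, we have $\rho>0$ near the level set $\{r=r_0\}$. There we may define

$$\eta=\frac{\|\mathbf w\|^2}\rho,\qquad \bar\lambda=\frac{\langle\lambda s^2\rangle}\rho,\qquad h=\eta-\bar\lambda,\qquad k=h+\gamma,\qquad g=m(\Lambda-T).$$

**Lemma A.1.** *Near the level set,*

*(i) ${\rm div}\,V=-m(\Lambda-1)$, $\ \dot T=2T\rho$ and $\dot\rho=2\rho h$.*

*On the level set,*

*(ii) $k\ge\eta\ge0$ and $\dot h\le\rho h+2k(2\gamma+1-k)$;*

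*(iii) $g\ge0$ and $m\dot\Lambda\le2mT\rho+\frac14+\frac k2+g\big(\rho+mT\rho+\frac32+k\big)$.*

**Proof of Lemma A.1.** (i) On the $i$th sphere, $\mathbf P_i\mathbf Y$ is the gradient of the linear function $\mathbf S_i'\sum_{j\ne i}a_j\mathbf S_j$, whose Laplacian is $-m(rc_i-a_i)$. This gives the divergence.

Next, $\mathbf w'\boldsymbol\omega=0$ and $\dot{\mathbf Y}=r\langle\mathbf t\rangle=r(\rho\boldsymbol\omega-\mathbf w)$. Hence $\dot r=r\rho$ and $\dot{\boldsymbol\omega}=-\mathbf w$. With $e_i=\mathbf S_i'\mathbf w$, we have

$$|e_i|\le s_i\|\mathbf w\|,\qquad\langle ce\rangle=\|\mathbf w\|^2,\qquad\mathbf t_i'\mathbf w=-c_ie_i,$$

and

$$\dot c_i=z_is_i^2-e_i,\qquad \dot\lambda_i=\rho\lambda_i+z_i^2s_i^2-z_ie_i . \tag{A.1}$$

Thus $\dot\rho=-2\langle c\dot c\rangle=2\|\mathbf w\|^2-2\langle\lambda s^2\rangle=2\rho h$.

(ii) Differentiating $\mathbf w$ gives

$$\mathbf w'\dot{\mathbf w}=\langle zs^2e-e^2-\lambda ce\rangle+(1-\rho)\|\mathbf w\|^2 .$$

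Also, $\|\lambda_i\mathbf t_i+\mathbf P_i\mathbf w\|^2=\lambda_i^2s_i^2-2\lambda_ic_ie_i+\|\mathbf w\|^2-e_i^2$. Differentiating $\rho h=\|\mathbf w\|^2-\langle\lambda s^2\rangle$ with (A.1) then yields

$$\rho\dot h+2\rho h^2=2\langle\|\lambda\mathbf t+\mathbf P\mathbf w\|^2\rangle-2\rho\|\mathbf w\|^2-\rho^2\bar\lambda+\langle3zs^2e-z^2s^4\rangle .$$

The last term is at most $\frac94\langle e^2\rangle\le3\rho\|\mathbf w\|^2$. Therefore

$$\dot h\le\rho h+2\mathcal V,\qquad \mathcal V=\rho^{-1}\langle\|\lambda\mathbf t+\mathbf P\mathbf w\|^2\rangle-h^2 .$$

Equip $n$-tuples of vectors with the inner product $\langle\mathbf x'\mathbf y\rangle/\rho$, for which $\mathbf t$ is a unit vector. On the level set $z_i\le1$, so $\langle\lambda^2s^2\rangle\le\langle s^2-s^4\rangle\le\rho\gamma^2$. Thus $\lambda\mathbf t$ has squared norm at most $\gamma^2$, and its component along $\mathbf t$ is $\bar\lambda$. Likewise, $\mathbf P\mathbf w$ has squared norm at most $\eta$, and its component along $\mathbf t$ is $-\eta$. It follows that $|\bar\lambda|\le\gamma$, $\eta\le1$ and $k=\eta+\gamma-\bar\lambda\ge\eta$.

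Now $\mathcal V$ is the squared norm of the part of $\lambda\mathbf t+\mathbf P\mathbf w$ orthogonal to $\mathbf t$. The triangle and Cauchy–Schwarz inequalities give

$$\sqrt{\mathcal V}\le\sqrt{(\gamma-\bar\lambda)(\gamma+\bar\lambda)}+\sqrt{\eta(1-\eta)}\le\sqrt{k(2\gamma+1-k)} .$$

(iii) On the level set, let $o_i=\mu a_i-z_i\ge0$. This is non-zero only if $z_i=1$. Since $\sum_ia_ic_i=\sum_ia_iz_i=r$,

$$\Lambda=\mu r-\sum_io_ic_i,\qquad\sum_iz_i^2=\mu r-\sum_io_i .$$

Hence $\Lambda-T=D_1+D_2=:D$, where

$$D_1=\sum_iz_i^2-T\ge\sum_i(z_i-ra_i)^2,\qquad D_2=\sum_io_i(1-c_i)\ge\tfrac12\sum_io_is_i^2 .$$

In particular, $g=mD\ge0$.

Let $H=\sum_iz_i^2s_i^2$. As $\sum_ia_ie_i=\mathbf Y'\mathbf w=0$, (A.1) gives $\dot\Lambda=\rho\Lambda+H+\sum_io_ie_i$. We bound the last two terms. First,

$$H-\rho T=\sum_iz_i(z_i-ra_i)s_i^2\le\sqrt{HD_1},$$

which also implies $\sqrt H\le\sqrt{\rho T}+\sqrt{D_1}$. Second,

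$$\rho\sum_io_i\le\rho\mu r=H+\sum_io_is_i^2\le H+2D_2,$$

so that

$$\sum_io_ie_i\le\sqrt{\eta\rho}\,\sum_io_is_i\le\sqrt{2\eta D_2(H+2D_2)} .$$

Adding these bounds, we obtain

$$H-\rho T+\sum_io_ie_i\le\sqrt{(1+2\eta)D}\,\sqrt{H+2D_2}\le\sqrt{(1+2\eta)D}\,\big(\sqrt{\rho T}+\sqrt{2D}\big).$$

By the arithmetic–geometric mean inequality, $m$ times the right-hand side is at most

$$\tfrac14(1+2\eta)+gmT\rho+(\tfrac32+\eta)g .$$

The claim follows, since $\eta\le k$ and $m\rho\Lambda=mT\rho+g\rho$. $\square$

**Proof of Theorem 2.1.** We first consider $\mathbf Y$ as above, without a Gaussian term, and with $n\ge9$. Its characteristic function is $O(\|\mathbf u\|^{-nm/2})$, so its density is twice continuously differentiable.

For $\phi$ smooth near the level set, let $[\phi]$ be the density, near $r_0^2$, of the image of $\phi\,d{\rm P}$ under $T$. In particular, $[1]$ is the density of $T$. By the coarea formula, $[\phi]$ is smooth, and $[\phi](r_0^2)\ge0$ if $\phi\ge0$ on the level set. Integration by parts gives $[\phi]'=[{\rm div}(\phi V/\dot T)]$. With $\mathcal L=-2T\,d/dT$, Lemma A.1(i) turns this into

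$$\mathcal L[\phi]=\big[(A\phi-\dot\phi)/\rho\big],\qquad A=m(\Lambda-1)+2\rho+2h .$$

Hence $\mathcal L[1]=[A/\rho]$ and $\mathcal L^2[1]=[(A^2+2hA-\dot A)/\rho^2]$. Put $\ell=m(T-1)-2$. We claim that

$$\mathcal L[1]\ge(\ell+2)[1]\qquad\text{if }\ell\ge0, \tag{A.2}$$

$$\mathcal L(\mathcal L+m-1)[1]\ge\ell\,(\mathcal L+m-1)[1]\qquad\text{if }\ell\ge9/4. \tag{A.3}$$

By continuity, it suffices to check these inequalities at the levels $r_0^2$ considered above. On such a level, $A=A_0+2k+g$, where $A_0=\ell+2+2\rho-2\gamma$. Thus $A\ge\ell+2\rho\ge(\ell+2)\rho$, which proves (A.2).

The difference between the two sides of (A.3) is $[N/\rho^2]$, where

$$N=A^2+2hA-\dot A+(m-1-\ell)\rho A-\ell(m-1)\rho^2,\qquad \dot A=m\dot\Lambda+4\rho h+2\dot h .$$

Insert the bounds of Lemma A.1(ii)–(iii), and use $mT=\ell+2+m$, $h=k-\gamma$ and $\rho=1-\gamma^2$. With $B=\ell\gamma^2-4\gamma+2$, collecting terms gives

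$$\begin{aligned}N\ge{}&g^2+g\big(2\ell\gamma^2-6\gamma+\tfrac52+5k\big)+(m-1)\rho\,(\ell\gamma^2+2\rho-2\gamma+2k)+\rho\,(4\rho+2\gamma-2)\\&+A_0B-\tfrac14+k\big(4\ell+\tfrac72+6\rho-16\gamma+2B\big)+12k^2 .\end{aligned}$$

Each term in the first line is non-negative, because $\ell\ge2$, $4\gamma^2-6\gamma+\frac52>0$ and $\rho\ge1-\gamma$. In the second line, $A_0\ge\frac94$ and $B\ge2-4/\ell\ge\frac29$. The coefficient of $k$ is therefore at least $9+\frac72-16+\frac49>-3.1$. Hence

$$N\ge\tfrac12-\tfrac14-3.1^2/48>0,$$

and (A.3) follows.

Now put $y=\nu T$, so that $[1]$ is proportional to $y^{\nu-1}F(y)$, where $F$ is the profile of $\sqrt d\,\mathbf Y$. Then (A.2) and (A.3) read

$$\mathcal LF\ge(mT-1)F\ \text{ on }[y_1,\infty),\qquad \mathcal L(-F')\ge(mT-1)(-F')\ \text{ on }[y_2,\infty).$$

These inequalities are linear, so they persist under weak limits, in the sense of distributions. By the central limit theorem, $\sigma\mathbf G$ is the weak limit of $\sigma\sqrt{d/j}$ times a sum of $j$ further random directions. The inequalities therefore hold for the smooth profile in the theorem. Since $\mathcal LF_\circ=(mT-1)F_\circ$, they are the two claims. $\square$

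### A.2. Proofs of Theorem 3.1 and Corollary 3.1

Let $M_\beta(u)=\sum_{j\ge0}u^j/(j!\,(\beta)_j)$, where $(\beta)_j$ is the rising factorial. A uniform vector on $\mathcal S^{2\beta-1}$ has moment generating function $\boldsymbol\lambda\mapsto M_\beta(\|\boldsymbol\lambda\|^2/4)$. Comparing coefficients gives

$$M_\beta'(u)=\frac1\beta M_{\beta+1}(u)=\frac1\beta M_\beta(u)-\frac{u}{\beta^2(\beta+1)}M_{\beta+2}(u). \tag{A.4}$$

Here and in Section A.4, moment generating functions are written as functions of $w=\|\boldsymbol\lambda\|^2/2$. That of $\mathbf Z$ is

$$M(w)=\prod_iM_\nu(\nu a_i^2w).$$

Let $M^{(i)}$ be this product with the index of the $i$th factor raised by $2$. It belongs to the vector $\mathbf Z^{(i)}$ obtained by replacing $\mathbf S_i$ with the first $d$ coordinates of a uniform vector on $\mathcal S^{d+3}$. Equivalently, $a_i$ is multiplied by an independent factor in $(0,1)$. Note also that multiplying a transform by $w$ corresponds to applying $\Delta/2$ to the density.

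For a profile $F$ and $x>0$, define

$$J_x(F)=\int_0^xe^y\big(y^\nu F'(y)\big)'dy=x^\nu e^xF'(x)-\int_0^xy^\nu e^yF'(y)\,dy .$$

**Lemma A.2.** *Let $F$ be as in Theorem 2.1. Then $J_x(F)\ge0$ for every $x\ge\bar c(p)/2$.*

**Proof of Lemma A.2.** Let $K(y)=y^\nu e^yF_\circ(y)=y^{(d+1)/2}e^{y/d}$. Then $K'=(1-\beta)K$, where

$$\beta(y)=\frac{m(y/\nu-1)-2}{2y}\ge0\quad\text{for }y\ge y_1 .$$

Put

$$\mathcal B=\int_{y_1}^{y_2}\Big(1+\frac\nu y\Big)K(y)\,dy-K(y_2).$$

On $[y_1,y_2]$ we have $K(y)\ge K(y_2)e^{y-y_2}$. Hence $\mathcal B\ge0$ as soon as $e^{y_2-y_1}\ge1+y_2/\nu$. This holds because

$$e^{y_2-y_1}=e^{\frac98(1+\frac1m)}\ge3+\frac{27}{8m}\ge2+\frac{17}{4m}.$$

Let $q=-F'(x)/F_\circ(x)$. It is non-negative by Theorem 2.1(i), since $F_\circ$ decreases on $[y_1,\infty)$. By Theorem 2.1(ii), $-F'\ge qF_\circ$ on $[y_2,x]$, and so $F(y_2)\ge q\int_{y_2}^xF_\circ$.

On $[0,y_2]$, we integrate by parts, discard the contribution of $[0,y_1]$, and use Theorem 2.1(i):

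$$-\int_0^{y_2}y^\nu e^yF'\,dy=\int_0^{y_2}\Big(1+\frac\nu y\Big)y^\nu e^yF\,dy-y_2^\nu e^{y_2}F(y_2)\ge\frac{F(y_2)}{F_\circ(y_2)}\,\mathcal B .$$

Consequently $J_x(F)\ge q\,\mathcal A(x)$, where

$$\mathcal A(x)=\int_{y_2}^xK-K(x)+\frac{\mathcal B}{F_\circ(y_2)}\int_{y_2}^xF_\circ .$$

As $\mathcal A$ is non-decreasing, it remains to prove that $\mathcal A(x)\ge0$ at $x=\bar c(p)/2$.

*The case $d\ge3$.* Here $x=y_2+L$, with $L=2+\log_+(d/13)$. From $K(y)\ge K(x)e^{y-x}(1+\int_y^x\beta)$ we get

$$\frac1{K(x)}\int_{y_2}^xK\ge1-e^{-L}+e^{-L}\int_0^L\beta(y_2+s)(e^s-1)\,ds .$$

It therefore suffices to show that

$$\Xi(L):=\int_0^L\Big(\frac94+\frac{2m}ds\Big)(e^s-1)\,ds\ \ge\ 2x=d+\frac{33}4+\frac{17}{4m}+2\log_+\frac d{13}.$$

We have

$$\Xi(2)=\frac94(e^2-3)+\frac{2m}d(e^2-1)\ge22.65-\frac{12.78}d .$$

For $3\le d\le13$, this lower bound minus $2x$ is concave in $d$ and positive at both ends. For $d>13$, a shift of variable gives $\Xi(L)\ge e^{L-2}\Xi(2)\ge21.66\,d/13$, whereas $2x\le21.61\,d/13$.

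*The case $d=2$.* Here $y_1=3$, $y_2=5.25$ and $x=6.9$. The three integrands in $\mathcal A$ and $\mathcal B$ are convex on their ranges, so the midpoint rule bounds the integrals from below. With three subintervals, it gives

$$\int_{5.25}^{6.9}K>542,\qquad\int_3^{5.25}\Big(1+\frac1y\Big)K>205.2,\qquad\frac1{F_\circ(5.25)}\int_{5.25}^{6.9}F_\circ>1.17 .$$

Since $K(5.25)<166.1$ and $K(6.9)<571$, we obtain $\mathcal A(6.9)>542-571+1.17\times39>0$. $\square$

**Proof of Theorem 3.1.** Let $x=c/2$. For $t\in[0,1)$, let $F_t$ be the profile of $\sqrt t\,\mathbf Z+\sqrt{1-t}\,\mathbf G$. Define $F_t^{(i)}$ in the same way from $\mathbf Z^{(i)}$. Put $\bar F_t(y)=\int_y^\infty F_t$, and

$$\pi(t)=\int_x^\infty y^{\nu-1}F_t\,dy,\qquad I(t)=\int_0^xy^{\nu-1}e^y(F_t-\bar F_t)\,dy .$$

The function $\bar F_t$ is a radial version of the zero-bias transform of Goldstein and Reinert (1997).

We first show that $I(t)\ge0$. The transform associated with $F_t$ is $e^{(1-t)w}M(tw)$. The gradient of $\bar F_t(\|\mathbf z\|^2/2)$ is $-\mathbf zF_t(\|\mathbf z\|^2/2)$, so the transform associated with $\bar F_t$ is the $w$-derivative of $e^{(1-t)w}M(tw)$. By (A.4), the difference of the two transforms is

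$$\frac{t^2w}{\nu+1}\sum_ia_i^4\,e^{(1-t)w}M^{(i)}(tw).$$

On profiles, $\Delta/2$ acts as $F\mapsto y^{1-\nu}(y^\nu F')'$. Therefore

$$I(t)=\frac{t^2}{\nu+1}\sum_ia_i^4\,J_x(F_t^{(i)}).$$

Each $F_t^{(i)}$ with $t>0$ is a mixture of profiles covered by Lemma A.2. Hence $I(t)\ge0$, and $I(0)=0$.

Next, let $K=F_t+F_t'$. The forward equation of the Ornstein–Uhlenbeck process reads

$$-t\,\partial_tF_t=yK'+\nu K .$$

Integrating it gives

$$t\pi'(t)=x^\nu K(x),\qquad -t\,\partial_t\bar F_t=-yK-(\nu-1)(F_t-\bar F_t).$$

It follows that

$$-t\,\partial_t(F_t-\bar F_t)=y^{1-\nu}e^{-y}(y^\nu e^yK)'+(\nu-1)(F_t-\bar F_t).$$

Multiplying by $y^{\nu-1}e^y$ and integrating over $[0,x]$, we obtain

$$\frac d{dt}\big\{e^x\pi(t)+I(t)\big\}=-\frac{\nu-1}t\,I(t)\le0,$$

because $\nu\ge1$. Hence

$$\pi(t)\le\pi(t)+e^{-x}I(t)\le\pi(0)={\rm P}[\|\mathbf G\|^2>c].$$

Letting $t\to1$ and applying the portmanteau theorem to the open set $\{\|\mathbf z\|^2>c\}$ proves (2.1). $\square$

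**Proof of Corollary 3.1.** The supremum is at least $\alpha$ by the central limit theorem. It remains to check that $\bar c(p)\le\chi^2_{d,1-\alpha}$. For $d\le13$, this is read from chi-square tables:

- For $d\le4$, we have $\bar c(p)\le13.8<\chi^2_{2,0.999}\le\chi^2_{d,0.999}$.
- For $5\le d\le10$, we have $\bar c(p)<d+10<\chi^2_{d,0.99}$.
- For $d=11,12,13$, the thresholds are $19.675$, $20.64$ and $21.60$, while the $0.95$-quantiles are $19.6751$, $21.03$ and $22.36$.

For $d\ge14$, we use inequality (2.6) of Pinelis (1994). With $\Phi$ the standard normal distribution function, it states that

$${\rm P}[\|\mathbf G\|\ge u]\ge1-\Phi\big(\sqrt2\,(u-\sqrt{d-1})\big).$$

It gives $\chi^2_{d,0.95}\ge(\sqrt{d-1}+1.163)^2$. This bound exceeds $\bar c(p)$ at $d=14$ and increases faster in $d$. $\square$

### A.3. Proof of Proposition 4.1

(i) Under FvML distributions, $\sqrt\kappa\,v_i\mathbf S_i$ converges weakly to a standard normal vector as $\kappa\to\infty$ (Watson, 1983). For fixed $n\ge2$ and $N=n\nu$, it follows that $W_n/2$ converges weakly to $N$ times a ${\rm Beta}(\nu,N-\nu)$ variable.

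Let $g_\nu$ be the ${\rm Gamma}(\nu)$ density. Uniformly on bounded sets, the limit has density

$$g_\nu(y)\Big\{1+\frac{2(\nu+1)y-y^2-\nu(\nu+1)}{2N}+O(N^{-2})\Big\}.$$

Integrating over $[0,x]$, with $x=c/2$, shows that its tail is

$${\rm P}[\chi^2_d>c]+\frac{x\,g_\nu(x)(\nu+1-x)}{2N}+O(N^{-2}).$$

Since $x<\nu+1$, it suffices to take $n$ large and then $\kappa$ large.

(ii) Let the $\mathbf X_i$ be uniform on the two points orthogonal to $\boldsymbol\theta_0$. Then $W_n=(2B_n-n)^2/n$, where $B_n$ is binomial$(n,\frac12)$. The lattice expansion of Esseen (1945) gives

$${\rm P}[W_n>c]={\rm P}[\chi^2_1>c]+\frac{4\Phi'(\sqrt c)}{\sqrt n}\Big(\delta_n-\frac12\Big)+o(n^{-1/2}),$$

where $\delta_n$ is the fractional part of $(n+\sqrt{cn})/2$. Along even $n$, the sequence $\sqrt{cn}/2$ diverges with vanishing increments. Hence $\delta_n>3/4$ infinitely often. $\square$

### A.4. Proof of Theorem 4.1

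Let $Y=\|\mathbf Z\|^2/2$ and $Y_0=\|\mathbf G\|^2/2$. Write $\epsilon_4=\sum_ia_i^4$ and $\epsilon_6=\sum_ia_i^6$, so that $\epsilon_4^2\le\epsilon_6$ by the Cauchy–Schwarz inequality. Throughout this subsection,

$$x=\nu+1+h,\qquad 0\le h\le2\log\nu .$$

All estimates are as $\nu\to\infty$, uniformly in $h$, $n$ and the weights. We use two lemmas, according to whether one weight dominates.

**Lemma A.3.** *There exists $s_0\in(0,\frac13]$ such that, for all large $d$, ${\rm P}[Y>x]\le{\rm P}[Y_0>x]$ whenever $\max_ia_i^2\ge1-s_0$.*

**Proof of Lemma A.3.** Let $a_1^2=1-s$ with $0<s\le\frac13$; the case $s=0$ is trivial. For $i\ge2$, put $b_i=a_i/\sqrt s$. Let $\mathbf R=\sum_{i\ge2}b_i\mathbf S_i$, $T=\|\mathbf R\|^2$ and $\zeta=\sqrt d\,(T-1)$. Then ${\rm E}\zeta=0$ and $\sigma^2:={\rm E}\zeta^2\le2$.

Let $U$ be $\sqrt d$ times a coordinate of $\mathbf S_1$, and let $H$ be its survival function. Conditioning on $\mathbf R$ gives

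$${\rm P}[Y>x]={\rm E}\,H\Big(\frac{D-\eta\zeta}{\sqrt T}\Big),\qquad D=\frac{1+h}{a_1\sqrt{sd}},\qquad\eta=\frac{\sqrt s}{2a_1}\le1 .$$

The density of $U$ is proportional to $(1-u^2/d)_+^{(d-3)/2}$. Thus $uH'(u)$ and $H''(u)$ are bounded uniformly in large $d$. In particular, removing $\sqrt T$ changes the expectation by $O({\rm E}|T-1|)=O(d^{-1/2})$.

The field with components $b_i(\mathbf I_d-\mathbf S_i\mathbf S_i')\mathbf R$ has divergence $-m(T-1)$. Integrating by parts along it gives ${\rm E}[\zeta\phi(\zeta)]={\rm E}[\tau\phi'(\zeta)]$ for smooth $\phi$, where

$$\tau=\frac{2d}m\Big(T-\sum_ib_i^2(\mathbf S_i'\mathbf R)^2\Big),\qquad{\rm E}\tau=\sigma^2 .$$

Since ${\rm E}(\mathbf S_i'\mathbf R-b_i)^2\le1/d$, we have ${\rm E}|\tau-\sigma^2|=O(d^{-1/2})$.

Let $N$ be an independent standard normal variable. Differentiating ${\rm E}\phi(\sqrt t\,\zeta+\sqrt{1-t}\,\sigma N)$ in $t$ gives the standard bound (see Nourdin and Peccati, 2012)

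$$|{\rm E}\phi(\zeta)-{\rm E}\phi(\sigma N)|\le\tfrac12\|\phi''\|_\infty\,{\rm E}|\tau-\sigma^2| .$$

The variable $U+\eta\sigma N$ is symmetric, and its density is uniformly bounded away from zero on $[0,1]$. So there are absolute constants $c_0,C>0$ such that

$${\rm P}[Y>x]\le{\rm P}[U+\eta\sigma N>D]+\frac C{\sqrt d}\le\frac12-c_0\min(D,1)+\frac C{\sqrt d}.$$

By the Berry–Esseen theorem, and after enlarging $C$, we also have ${\rm P}[Y_0>x]\ge\frac12-C(1+h)/\sqrt d$. Any $s_0\le\min(\frac13,c_0^2/(4C^2))$ therefore works. $\square$

**Lemma A.4.** *Fix $s_0\in(0,\frac13]$. If $\max_ia_i^2\le1-s_0$, then*

$${\rm P}[Y>x]-{\rm P}[Y_0>x]\le-\frac{\epsilon_6}{\sqrt{2\pi\nu}}\Big(\frac16+o(1)\Big).$$

**Proof of Lemma A.4.** *Step 1: isolating the term linear in $\epsilon_4$.* Let $\psi(w)=e^{-w}M(w)$ and $\psi_i(w)=e^{-w}M^{(i)}(w)$. Obtain $\psi_{ij}$ from $\psi_i$ by raising the index of the $j$th factor by $2$. All these functions are bounded in modulus by $e^{2|w|}$. By (A.4),

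$$\psi'=-\frac w{\nu+1}\sum_ia_i^4\psi_i,\qquad\psi_i'=-\frac{2a_i^2}{\nu+2}\psi_i-w\sum_jk_{ij}a_j^4\psi_{ij},$$

with constants $0\le k_{ij}\le1/(\nu+1)$. Therefore

$$R(w):=\psi(w)-1+\frac{\epsilon_4w^2}{2(\nu+1)}=-\frac{w^3}{\nu+1}\sum_ia_i^4\int_0^1\frac{1-t^2}2\,\psi_i'(tw)\,dt . \tag{A.5}$$

Thus $R$ is a mixture, of total mass at most $\epsilon_6$, of functions $w^l\psi_*(tw)$. Here $l\in\{3,4\}$, $t\in[0,1]$, and $\psi_*$ is one of the $\psi_i$ or $\psi_{ij}$. Each function $e^w\psi_*(tw)$ is the moment generating function of a vector $\mathbf Z_*$, which is $\sqrt t\,\mathbf Z+\sqrt{1-t}\,\mathbf G$ with at most two summands modified.

Multiplying (A.5) by $e^w$ gives an identity between distributions. Testing it against $e^{{\rm i}\tau\|\mathbf z\|^2/2}$ yields

$${\rm E}e^{{\rm i}\tau Y}=(1-{\rm i}\tau)^{-\nu}+\frac{\epsilon_4\nu\tau^2}2(1-{\rm i}\tau)^{-\nu-2}+r(\tau),$$

where $r(\tau)$ is the same mixture of the expectations of $(\Delta/2)^le^{{\rm i}\tau\|\mathbf z\|^2/2}$ at $\mathbf z=\mathbf Z_*$. Since $Y$ has no atoms, Fourier inversion gives

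$${\rm P}[Y>x]-{\rm P}[Y_0>x]=\frac{\epsilon_4\nu}2\,g_{\nu+2}'(x)+\frac1\pi\int_0^\infty{\rm Im}\big\{e^{-{\rm i}\tau x}r(\tau)\big\}\frac{d\tau}\tau , \tag{A.6}$$

where $g_{\nu+2}$ is the ${\rm Gamma}(\nu+2)$ density. Its mode is $\nu+1\le x$, so the first term is non-positive. Put $\xi=\tau\sqrt\nu$ and $\delta=1/100$.

*Step 2: the range $\xi>\nu^\delta$.* We use the representations

$$M_\beta(-u)=\Gamma(\beta)\,u^{-(\beta-1)/2}J_{\beta-1}(2\sqrt u)=\prod_{k\ge1}\Big(1-\frac{4u}{j_k^2}\Big). \tag{A.7}$$

The Bessel function satisfies $|J_{\beta-1}|\le1$, and its positive zeros $j_k$ exceed $\beta-1$ (Watson, 1944).

For $0\le u\le(\beta-1)^2/4$, the product lies in $[0,e^{-u/\beta}]$. For larger $u$ and large $\beta$, Stirling's formula gives

$$|M_\beta(-u)|\le\{7u/(\beta-1)^2\}^{-(\beta-1)/2}.$$

In both cases, for large $\nu$ and $\nu\le\beta\le\nu+4$,

$$|M_\beta(-\nu v)|\le(1+v/\nu)^{-\nu/3},\qquad v\ge0 . \tag{A.8}$$

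For each fixed $N$, the right-hand side is at most $C_N(1+v)^{-N}$ once $\nu\ge3N$.

Since $\max_ia_i^2\le1-s_0$, the indices can be split into two groups, each with $\sum a_i^2\ge s_0$. Sharing the Gaussian part equally between the groups, write $\mathbf Z_*=\mathbf Z_1+\mathbf Z_2$, and let $Y_j=\|\mathbf Z_j\|^2/2$. By (A.8), the characteristic function of $\mathbf Z_j$ at $\mathbf u$ is bounded in modulus by $(1+s_0\|\mathbf u\|^2/(2\nu))^{-\nu/3}$. Averaging over $\mathbf u=\sqrt s\,\mathbf G$ gives

$${\rm E}e^{-sY_j}\le C_N\,{\rm E}(1+sY_0)^{-N-1}.$$

Integrating against $s^{N-1}ds$ then gives ${\rm E}Y_j^{-N}\le C_N\nu^{-N}$. Also ${\rm E}Y_j^N\le{\rm E}Y_0^N\le C_N\nu^N$, by comparing the coefficients of the moment generating functions.

Conditioning on $Y_1$ and $Y_2$, we have

$${\rm E}e^{{\rm i}\tau\|\mathbf Z_*\|^2/2}={\rm E}\big[e^{{\rm i}\tau(Y_1+Y_2)}M_\nu(-\tau^2Y_1Y_2)\big].$$

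Each expectation in $r(\tau)$ is a combination of this function and its first four derivatives, with coefficients that are fixed polynomials in $\nu$ and $\tau$. We differentiate using $M_\beta'=M_{\beta+1}/\beta$, and then apply (A.8), the Cauchy–Schwarz inequality and the moment bounds. This gives

$$|r(\tau)|\le C_N\,\epsilon_6\,(\nu+\tau)^C\,\xi^{-2N},$$

where $C$ does not depend on $N$. With $N$ large, the range $\xi>\nu^\delta$ contributes $O(\epsilon_6/\nu)$ to (A.6).

*Step 3: the range $\xi\le\nu^\delta$.* For $0<s<\frac13$,

$${\rm E}e^{sY}={\rm E}e^{\sqrt s\,\mathbf G'\mathbf Z}={\rm E}M(sY_0)=(1-s)^{-\nu}\,{\rm E}\,\psi\Big(\frac{sY_0}{1-s}\Big).$$

Both ends are analytic in $|s|<\frac13$. Hence

$$r(\tau)=(1-{\rm i}\tau)^{-\nu}\,{\rm E}R(w),\qquad w=\frac{{\rm i}\tau Y_0}{1-{\rm i}\tau}.$$

By (A.5), $|R(w)|\le\epsilon_6(|w|^3+|w|^4)e^{2|w|}$. So the event $\{Y_0>2\nu\}$ contributes $O(\epsilon_6\xi/\nu)$ to ${\rm E}R(w)$.

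On $\{Y_0\le2\nu\}$ we have $|w|\le2\xi\sqrt\nu$. For $|u|\le\nu^2/10$, the power series of $M_\nu$ and the product in (A.7) give

$$\log M_\nu(u)=\frac u\nu-\frac{u^2}{2\nu^2(\nu+1)}+\frac{2u^3}{3\nu^3(\nu+1)(\nu+2)}+O\Big(\frac{|u|^4}{\nu^7}\Big).$$

With $V=-\epsilon_4w^2/(2(\nu+1))$, it follows that

$$R(w)=e^V-1-V+e^V\Big\{\frac{2\epsilon_6w^3}{3(\nu+1)(\nu+2)}+O\Big(\epsilon_6\frac{\xi^4+\xi^6}\nu\Big)\Big\}. \tag{A.9}$$

In particular, $R(w)=O(\epsilon_6\xi e^{3\xi^2})$ on this event.

Let $\gamma=Y_0/\nu-1$. The event $\{|\gamma|>\nu^{2\delta-1/2}\}$ has probability at most $2\exp(-\nu^{4\delta}/4)$. It therefore also contributes $O(\epsilon_6\xi/\nu)$. On its complement,

$$V=U\{1+2\gamma+2{\rm i}\tau+O(\nu^{4\delta-1})\},\qquad U=\epsilon_4\xi^2/2 .$$

Expanding (A.9) around $V=U$, and using ${\rm E}\gamma=0$ and $U^2\le\epsilon_6\xi^4$, we get

$${\rm E}R(w)=e^U-1-U+\frac{{\rm i}\xi^3}{\sqrt\nu}\Big\{\epsilon_4(e^U-1)-\frac23\epsilon_6e^U\Big\}+O\big(\epsilon_6\,\xi\,e^U\nu^{-3/4}\big).$$

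Moreover,

$$e^{-{\rm i}\tau x}(1-{\rm i}\tau)^{-\nu}=e^{-\xi^2/2}\Big\{1-\frac{{\rm i}\xi}{\sqrt\nu}\Big(1+h+\frac{\xi^2}3\Big)+O(\nu^{-9/10})\Big\}.$$

Since $\epsilon_4\le1-s_0$, we have $e^{U-\xi^2/2}\le e^{-s_0\xi^2/2}$. The errors can thus be integrated, and the main terms extended to all $\xi>0$. The last term of (A.6) equals $\mathcal I/\sqrt{2\pi\nu}+O(\epsilon_6\nu^{-3/4})$, where, with $\xi$ now a standard normal variable,

$$\mathcal I={\rm E}\Big[\xi^2\Big\{\epsilon_4(e^U-1)-\frac23\epsilon_6e^U\Big\}-\Big(1+h+\frac{\xi^2}3\Big)(e^U-1-U)\Big].$$

*Step 4: the sign.* The quantity $\mathcal I$ is largest at $h=0$. We have ${\rm E}e^U=(1-\epsilon_4)^{-1/2}$ and ${\rm E}[\xi^2e^U]=(1-\epsilon_4)^{-3/2}$, so

$$\mathcal I\le-\frac43\Big(\frac{1-\epsilon_4/2}{\sqrt{1-\epsilon_4}}-1\Big)-\frac{2(\epsilon_6-\epsilon_4^2)}{3(1-\epsilon_4)^{3/2}} .$$

As $\sqrt{1-\epsilon_4}\le1-\epsilon_4/2-\epsilon_4^2/8$, we conclude that

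$$\mathcal I\le-\frac{\epsilon_4^2}6-\frac23(\epsilon_6-\epsilon_4^2)\le-\frac{\epsilon_6}6 .\qquad\square$$

**Proof of Theorem 4.1.** Necessity is Proposition 4.1(i), and Theorem 3.1 covers $c\ge\bar c(p)$. For large $p$, every $c\in[p+1,\bar c(p)]$ has the form $2(\nu+1+h)$ with $0\le h\le2\log\nu$. Lemmas A.3 and A.4, applied with the same $s_0$, then give (2.1). $\square$
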